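# Why Is the pReLU Classifier Robust? A Half-Space and a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a mixture of $K$ Gaussians with orthonormal centers, Min and Vidal (2024) prove that a ReLU classifier built from class averages is defeated by $\ell_2$ attacks of radius about $1/\sqrt K$, whereas a polynomial ReLU (pReLU) classifier built from the individual centers withstands radii up to about $\sqrt2/2$. We derive their theorem from two deterministic observations, each proved in a few lines. The first classifier can predict a given label only inside a half-space. The second predicts the label of each center on the whole open ball of radius $\sqrt2/2$ around it. The proof needs no case analysis of activations, no Minkowski inequality and no optimization over attacks. It also relaxes the requirement on the inverse noise variance from $D/\alpha^2\gg K^2\log K$ to $D/\alpha^2\gg K$, which is the correct order for the quadratic activation.

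## 1 Introduction

A network that is accurate on clean data can be fooled by small perturbations of its input (Szegedy et al., 2014). For clustered data, Frei et al. (2023) traced this weakness to training: robust two-layer ReLU networks exist, but gradient flow selects non-robust ones.

Min and Vidal (2024) explained the gap through two explicit classifiers. One, $F$, has a ReLU neuron for each class. The other, $F^{(p)}$, has a neuron for each cluster, with the ReLU raised to a power $p$. Their main theorem says that $F$ is not robust and that $F^{(p)}$ is robust for $p\ge2$. Its proof follows the noise and the attack separately through the activations, which takes a long chain of probability estimates.

**Paper contributions.** We show that there is no need to keep the noise and the attack apart. We first locate the decision regions of the two classifiers, and only then ask where the attacked sample falls.

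- The classifier $F$ can be right only where one fixed linear classifier is right. Its non-robustness is therefore a tail bound for a single Gaussian variable.
- The classifier $F^{(p)}$ is right on a ball around each center. Its robustness is therefore the triangle inequality followed by a bound on the length of the noise.

This recovers Theorem 1 of Min and Vidal (2024) for all of its parameters, with smaller bounds on the exceptional probabilities. Their conjecture on gradient flow and the preliminary alignment analysis supporting it are separate matters, which we neither use nor revisit.

**Relation to existing analyses of robustness.** A classifier is robust if it is correct on an enlargement of sets that carry most of the data. Pal et al. (2023) use this principle to construct robust classifiers, and Emmanouilidis et al. (2026) specialize it to Gaussian mixtures through ellipsoids and chi-square tails. Our point is that the given network $F^{(p)}$ already has this property, with the largest possible balls. The linear classifier that we compare with $F$ is the separator of Frei et al. (2023), and Li et al. (2025) also explain the attack on $F$ by linearity.

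Later work has focused on whether training finds these classifiers. Li et al. (2025) treat ReLU networks, and Min and Vidal (2025) treat pReLU networks and determine the largest radius that any classifier can defend. We recall from the latter the view of robust classifiers as nearest-cluster rules, which is close in spirit to our balls. We did not have its full text at hand, so our step-by-step comparison is with the 2024 proof.

**Paper organization.** Section 2 describes the model and Section 3 states the results. Section 4 presents the two geometric lemmas. The complete proof of the main theorem consists of Appendices A.1 and A.3.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\sigma(t)=\max\{t,0\}$, and $[K]=\{1,\dots,K\}$.

## 2 Problem Setting

**Data distribution.** Fix integers $1\le K_1<K<D$, set $K_2=K-K_1$, and let $\alpha>0$. The *subclass centers* $\mu_1,\dots,\mu_K\in\mathbb R^D$ are orthonormal. Center $k$ has label $y_k=+1$ if $k\le K_1$ and $y_k=-1$ otherwise. A sample $(x,y)\sim\mathcal D_{X,Y}$ is
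$$
x=\mu_z+\varepsilon,\qquad y=y_z,
$$
where $z$ is uniform on $[K]$ and $\varepsilon\sim\mathcal N(0,\frac{\alpha^2}{D}I)$ is independent of $z$.

**Coordinates along the centers.** Let $M$ be the $K\times D$ matrix with rows $\mu_k^\top$. By orthonormality, $M\mu_k$ is the $k$th standard basis vector, $\|Mv\|\le\|v\|$ for all $v$, and the entries of $M\varepsilon$ are independent $\mathcal N(0,\alpha^2/D)$ variables.

**Robustness of a classifier.** A continuous $f:\mathbb R^D\to\mathbb R$ is correct at $(x,y)$ if $yf(x)>0$. Its *robust accuracy* at radius $r\ge0$ is
$$
\mathrm{Acc}(f,r)=\mathbb P\Big(\min_{\|d\|\le1}yf(x+rd)>0\Big).
$$

## 3 Main Results on Adversarial Robustness

The two classifiers of Min and Vidal (2024) are
$$
F^{(p)}(x)=\sum_{k=1}^K y_k\,\sigma^p(\langle\mu_k,x\rangle),\qquad
F(x)=\sqrt{K_1}\,\sigma(\langle\bar\mu_+,x\rangle)-\sqrt{K_2}\,\sigma(\langle\bar\mu_-,x\rangle),
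$$
where $\bar\mu_+=K_1^{-1/2}\sum_{k\le K_1}\mu_k$ and $\bar\mu_-=K_2^{-1/2}\sum_{k>K_1}\mu_k$. The attack on $F$ uses the unit vector
$$
d_0=\frac{\sqrt{K_1}\,\bar\mu_+-\sqrt{K_2}\,\bar\mu_-}{\sqrt K}=\frac1{\sqrt K}\sum_{k=1}^K y_k\mu_k .
$$

**Generalization and robustness of $F$ and $F^{(p)}$.** The original theorem shares its constant with a proposition on clean accuracy, so we recover that proposition too.

**Proposition 1** (Clean accuracy). *For every $p\ge1$,*
$$
\mathrm{Acc}(F,0)\ge1-2\exp\Big(-\frac{D}{2K\alpha^2}\Big),\qquad
\mathrm{Acc}(F^{(p)},0)\ge1-2K\exp\Big(-\frac{D}{2K^2\alpha^2}\Big).
$$

Under attack, the two classifiers behave very differently.

**Theorem 1** ($\ell_2$-adversarial robustness). *Let $(x,y)\sim\mathcal D_{X,Y}$.*

- *(Non-robustness of $F$.) For every $\rho\ge0$,*
$$
\mathbb P\Big(yF\Big(x-\frac{y(1+\rho)}{\sqrt K}d_0\Big)>0\Big)\le\exp\Big(-\frac{D\rho^2}{2K\alpha^2}\Big).
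$$
- *(Robustness of $F^{(p)}$.) For every real $p\ge2$ and every $0\le\delta\le\sqrt2$,*
$$
\mathrm{Acc}\Big(F^{(p)},\frac{\sqrt2-\delta}2\Big)\ \ge\ \mathbb P\Big(\|M\varepsilon\|<\frac\delta2\Big)\ \ge\ 1-2K\exp\Big(-\frac{D\delta^2}{8K\alpha^2}\Big).
$$

**Remark 1** (The original statement). Theorem 1 of Min and Vidal (2024) concerns the same two events, with the respective bounds
$$
2\exp\Big(-\frac{CD\rho^2}{K\alpha^2}\Big)\qquad\text{and}\qquad 1-2(K+1)\exp\Big(-\frac{CD\delta^2}{2K^2\alpha^2}\Big).
$$
Since $K\ge2$, we have $8K\le4K^2$, so our theorem gives both with $C=1/2$. Our Proposition 1 gives theirs with the same $C$. Their $C$ is an unspecified constant in the standard normal tail bound $\mathbb P(|g|>t)\le2e^{-Ct^2}$, and $1/2$ is its largest admissible value.

**Remark 2** (The noise regime). Since $\mathbb E\|M\varepsilon\|^2=K\alpha^2/D$, Markov's inequality shows that, for $\delta>0$, the robust accuracy above is at least $1-4K\alpha^2/(D\delta^2)$. For fixed $\delta$ it therefore tends to one when $D/\alpha^2\gg K$. The original bound was intended for $D/\alpha^2\gg K^2\log K$. Appendix A.4 shows that both radii are sharp, and that the order $K$ is sharp for $p=2$.

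**Comparison with prior work.** For $F$, Min and Vidal (2024, Appendix C) split into cases according to whether a ReLU is active. For $F^{(p)}$, they

1. restrict to an event on which the correct neuron is active under every attack, and bound its complement separately;
2. take $p$th roots and separate the noise from the attack by Minkowski's inequality;
3. solve a minimization problem over attacks, by comparing $\ell_p$ with $\ell_2$ and applying Cauchy–Schwarz;
4. bound the $\ell_p$ norm of the noise by its $\ell_1$ norm.

We keep their idea of weighing one neuron against the others, the comparison of $p$th powers with squares, and a final union bound. We apply the comparison to the attacked point itself, and one completed square and the Euclidean triangle inequality then take the place of the four steps. Dropping step 4 is what turns $K^2$ into $K$. The case split for $F$ also disappears.

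## 4 Discussion on the Decision Regions

### 4.1 Class averages give a half-space

The classifier $F$ applies the same nondecreasing function to two linear scores. A class can win only if its score is the larger one, and this is a linear condition.

**Lemma 1** (Half-space). *Let $x\in\mathbb R^D$ and $y\in\{\pm1\}$. If $yF(x)>0$, then $y\langle d_0,x\rangle>0$.*

Every center lies at distance $1/\sqrt K$ from the hyperplane $d_0^\perp$. This accounts for the first radius in Theorem 1.

### 4.2 Subclass centers give balls

Seen from the origin, the open ball of radius $\sin45^\circ=\sqrt2/2$ around $\mu_k$ lies within $45^\circ$ of $\mu_k$. At any point of the ball, the squared coordinate along $\mu_k$ thus exceeds all the other squared coordinates combined. A higher power only favors the largest coordinate further.

**Lemma 2** (Ball). *Let $p\ge2$, $k\in[K]$ and $x\in\mathbb R^D$. If $\|M(x-\mu_k)\|<\sqrt2/2$, then $y_kF^{(p)}(x)>0$.*

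The lemma does not distinguish displacement caused by noise from displacement caused by an attack. The two simply share a budget of $\sqrt2/2$.

## 5 Conclusion

The gap in robustness between $F$ and $F^{(p)}$ comes from two distances: $1/\sqrt K$ from a center to a hyperplane, and $\sqrt2/2$ from a center to the boundary of a $45^\circ$ cone. Once these are identified, the only probabilistic tool needed is the tail bound for one Gaussian variable.

## References

- K. Emmanouilidis, T. Ding, N. Nguyen, N. Loizou and R. Vidal. Certified robustness from approximate Gaussian mixture structures in pretrained latent spaces. arXiv:2605.25352, 2026.
- S. Frei, G. Vardi, P. L. Bartlett and N. Srebro. The double-edged sword of implicit bias: Generalization vs. robustness in ReLU networks. *NeurIPS*, 2023. arXiv:2303.01456.
- B. Li, Z. Pan, K. Lyu and J. Li. Feature averaging: An implicit bias of gradient descent leading to non-robustness in neural networks. *ICLR*, 2025. arXiv:2410.10322.
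- H. Min and R. Vidal. Can implicit bias imply adversarial robustness? *ICML*, 2024. arXiv:2405.15942.
- H. Min and R. Vidal. Gradient flow provably learns robust classifiers for orthonormal GMMs. *ICML*, PMLR 267:44292–44350, 2025.
- A. Pal, J. Sulam and R. Vidal. Adversarial examples might be avoidable: The role of data concentration in adversarial robustness. *NeurIPS*, 2023. arXiv:2309.16096.
- C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow and R. Fergus. Intriguing properties of neural networks. *ICLR*, 2014.

## Appendix A. Proofs for Proposition 1 and Theorem 1

### A.1 Auxiliary lemmas

We use the standard Gaussian tail bound
$$
\mathbb P(g\ge t)\le e^{-t^2/(2s^2)}\qquad\text{for } g\sim\mathcal N(0,s^2),\ t\ge0,\tag{1}
$$
which is Markov's inequality applied to $e^{tg/s^2}$.

*Proof of Lemma 1.* Let $S_y(x)=\sum_{k:\,y_k=y}\langle\mu_k,x\rangle$. The definitions give
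$$
yF(x)=\sigma(S_y(x))-\sigma(S_{-y}(x)),\qquad \sqrt K\,y\langle d_0,x\rangle=S_y(x)-S_{-y}(x).\tag{2}
$$
As $\sigma$ is nondecreasing, the first difference can be positive only if the second is. ∎

*Proof of Lemma 2.* Put $u=Mx$. The hypothesis reads $(u_k-1)^2+\sum_{l\ne k}u_l^2<\frac12$. Hence $u_k>0$ and
$$
\sum_{l\ne k}u_l^2<\tfrac12-(u_k-1)^2=u_k^2-2\big(u_k-\tfrac12\big)^2\le u_k^2 .
$$
In particular $|u_l|\le u_k$ for all $l$. Since $p\ge2$,
$$
y_kF^{(p)}(x)\ \ge\ u_k^p-\sum_{l\ne k}|u_l|^p\ \ge\ u_k^{p-2}\Big(u_k^2-\sum_{l\ne k}u_l^2\Big)>0.\qquad∎
$$

### A.2 Proof for Proposition 1

Condition on $z=k$.

**Bound for $F$.** By (2), $yF(x)>0$ whenever both $S_y(x)$ and $S_y(x)-S_{-y}(x)$ are positive. Each is Gaussian with mean $1$ and variance at most $K\alpha^2/D$. Applying (1) to each gives the bound.

**Bound for $F^{(p)}$.** By (1), all entries of $M\varepsilon$ are smaller than $1/K$ in absolute value, except with probability at most $2K\exp(-D/(2K^2\alpha^2))$. When they are, $u=Mx$ satisfies $u_k>1-1/K>\sum_{l\ne k}|u_l|$. Since $p\ge1$, it follows that $y_kF^{(p)}(x)\ge u_k^{p-1}\big(u_k-\sum_{l\ne k}|u_l|\big)>0$. ∎

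### A.3 Proof for Theorem 1

**Non-robustness of $F$.** Let $x'=x-\frac{y(1+\rho)}{\sqrt K}d_0$. Since $y\langle d_0,\mu_z\rangle=1/\sqrt K$,
$$
y\langle d_0,x'\rangle=y\langle d_0,\varepsilon\rangle-\frac{\rho}{\sqrt K}.
$$
By Lemma 1, $yF(x')>0$ forces the $\mathcal N(0,\alpha^2/D)$ variable $y\langle d_0,\varepsilon\rangle$ to exceed $\rho/\sqrt K$. By (1), this has probability at most $\exp(-D\rho^2/(2K\alpha^2))$.

**Robustness of $F^{(p)}$.** Let $r=(\sqrt2-\delta)/2$. If $\|M\varepsilon\|<\delta/2$, then for every $d$ with $\|d\|\le1$,
$$
\|M(x+rd-\mu_z)\|\le\|M\varepsilon\|+r<\frac{\sqrt2}2,
$$
and Lemma 2 gives $yF^{(p)}(x+rd)>0$. If instead $\|M\varepsilon\|\ge\delta/2$, then one of the $K$ entries of $M\varepsilon$ has absolute value at least $\delta/(2\sqrt K)$. By (1), this has probability at most $2K\exp(-D\delta^2/(8K\alpha^2))$. ∎

### A.4 Complementary results to Theorem 1

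Nothing above depends on this subsection. Min and Vidal (2024) also show that the two radii are critical, and the same geometry gives a short proof.

**Proposition 2** (Critical radii). *For $0\le\rho\le1$, $0\le\delta\le\sqrt2$ and $p\ge2$,*
$$
\mathrm{Acc}\Big(F,\frac{1-\rho}{\sqrt K}\Big)\ge1-2\exp\Big(-\frac{D\rho^2}{2K\alpha^2}\Big),\qquad
\mathrm{Acc}\Big(F^{(p)},\frac{\sqrt2+\delta}2\Big)\le2K\exp\Big(-\frac{D\delta^2}{8K\alpha^2}\Big).
$$

*Proof.* Condition on $z$. The linear forms $S_y$ and $S_y-S_{-y}$ have norm at most $\sqrt K$, so an attack of radius $(1-\rho)/\sqrt K$ lowers each by at most $1-\rho$. By (1), each exceeds $1-\rho$ at $x$, except with probability at most $\exp(-D\rho^2/(2K\alpha^2))$. The first bound follows from (2).

For the second, choose $l$ with $y_l=-y$ and take $d=(\mu_l-\mu_z)/\sqrt2$. The attacked point is
$$
x+\frac{\sqrt2+\delta}2\,d=\mu_l+\varepsilon-\frac{\sqrt2-\delta}2\,d.
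$$
By Lemma 2, it receives the wrong label $y_l$ whenever $\|M\varepsilon\|<\delta/2$. The complementary event was bounded in Appendix A.3. ∎

Finally, $F^{(2)}$ no longer attains the radius $\sqrt2/2$ when $D/\alpha^2$ is only of order $K$.

**Proposition 3** (Critical noise level). *Let $K_1=K_2\to\infty$ with $K\alpha^2/D\to4a$, where $0<a<\infty$. Then $\mathrm{Acc}(F^{(2)},r)\to0$ for every fixed $r>(\sqrt{1+a}-\sqrt a)/\sqrt2$. This threshold is smaller than $\sqrt2/2$.*

*Proof.* Condition on $z$. Divide the positive entries of $Mx$ into those whose index has label $y$ and those whose index has label $-y$. Let $A$ and $B$ be the Euclidean norms of the two groups, so that $yF^{(2)}(x)=A^2-B^2$.

The $z$th entry of $Mx$ tends to $1$ in probability, and $\mathbb E\,\sigma^2(g)=1/2$ for a standard normal $g$. The law of large numbers therefore gives $A^2\to1+a$ and $B^2\to a$ in probability.

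When $A,B>0$, rescale both groups to have norm $(A+B)/2$. This changes $Mx$ by a vector $v$ of norm $|A-B|/\sqrt2$. The attack $M^\top v$ has the same norm and satisfies $F^{(2)}(x+M^\top v)=0$. With probability tending to one, $A,B>0$ and this norm is less than $r$. ∎
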